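# Exact deterministic search for the highest probability model beyond posterior consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**
Locating the most probable model is a basic computational task in Bayesian regression. For the unit information $g$-prior with the hierarchical uniform model prior, Lee and Goh (2023) gave a deterministic algorithm whose guarantee assumes a true model of bounded size. Their argument, like related guarantees for other priors, requires the posterior mode to be the true model. In this paper, we remove this requirement. We propose a deterministic polynomial-time algorithm that returns the exact mode of the same posterior, with probability tending to one, when the true model has $s\le n^{\xi}$ predictors for any fixed $\xi<1$. The result holds for every design with bounded sparse eigenvalues and for standardized signals of order $\sqrt{(\log n)/n}$. When $s$ is polynomially larger than $\sqrt n$, we show that the mode contains $sn^{-1/2+o(1)}$ spurious predictors and has posterior probability at most $\exp(-sn^{-1/2-o(1)})$. In that range, even an exact posterior sampler misses the mode in any polynomial number of draws.

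**Keywords** Default prior · Global optimization · High-dimensional linear regression · Highest probability model (HPM) · Local search

## 1 Introduction

A Bayesian regression analysis with many potential predictors is often summarized by its highest probability model (HPM). Computing the HPM is a nonconvex problem over a very large set. It is therefore important to know when an efficient algorithm solves it exactly.

The usual approach is to sample from the posterior and report the best model visited. Yang et al. (2016) proved rapid mixing of an add–delete–swap sampler, and Zhou et al. (2022) obtained dimension-free mixing for an informed sampler. They allow true model sizes $s$ of order $n/\log p$, but use priors strong enough to concentrate the posterior on a single model. For random designs and spike-and-slab priors, Kumar et al. (2025, 2026) and Lee et al. (2026) gave efficient samplers that do not need such concentration. A sampler, however, need not visit the mode of a diffuse posterior.

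Deterministic search aims at the mode directly. Lee and Goh (2023) proposed hybrid deterministic–deterministic variable selection (HD-DVS) for a default prior. Their Theorem 2 states that HD-DVS finds the HPM with probability tending to one, under the conditions of Chen and Chen (2008) and Wang (2009). These include a Gaussian design and a true model of bounded size. Growing models are covered by the consistency theory of Luo and Chen (2013) and by the recovery guarantees of Zhang (2011) and Zhu et al. (2020). These results identify a global optimum by showing that it is the true model. For the default prior, we prove that this approach cannot go beyond $s=n^{1/2+o(1)}$.

In this paper, we keep the prior and the conclusion of Lee and Goh's theorem, and extend it to $s\le n^\xi$ for every $\xi<1$. We also allow deterministic designs and weaker signals. Our algorithm, core-and-exchange deterministic variable selection (CE-DVS), differs from HD-DVS in its starting point and in its use of swaps. To our knowledge, this is the first polynomial-time guarantee for the exact mode of this posterior in a high-dimensional regime where the mode differs from the true model.

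Several ideas in the proof come from earlier work. The first step of CE-DVS follows Zhang (2011) and Yang et al. (2016). Screening followed by a decomposition into small correlated groups is the idea of graphlet screening (Jin et al. 2014). Using random perturbations to exclude near ties is related to Beier and Vöcking (2006) and Gamarnik et al. (2014). We also adapt region growing (Leighton and Rao 1999) and the sprinkling method of random graph theory.

Section 2 gives the setting and the conditions. Section 3 presents CE-DVS and the two main theorems. Section 4 treats its cost and its first step, and Sect. 5 discusses limitations. The theorems are proved in the Appendices.

## 2 Bayesian formulation and regularity conditions

Consider the model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),$$
where $X=[x_1,\dots,x_p]$ is deterministic. Let $S$ be the support of $\beta$ and let $s=|S|$. For a model $\gamma\subset\{1,\dots,p\}$, let $P_\gamma$ be the projection onto the span of $X_\gamma$. The model space is $\mathcal G=\{\gamma:|\gamma|\le K\}$.

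As in Lee and Goh (2023), we use Zellner's $g$-prior with $g=n$, together with $p(\sigma^2)\propto1/\sigma^2$ and $p(\gamma)\propto\binom p{|\gamma|}^{-1}$ on $\mathcal G$. Then $p(\gamma\mid y)\propto e^{-D(\gamma)/2}$, where
$$D(\gamma)=n\log M_\gamma+|\gamma|\log(n+1)+2\log\binom p{|\gamma|},\qquad M_\gamma=\|(I-P_\gamma)y\|^2+\frac{\|y\|^2}{n}.$$
This is their criterion (7) up to an additive constant. An HPM is a minimizer of $D$ over $\mathcal G$.

Since $D$ is unchanged by rescaling columns, we take $\|x_j\|=1$. Fix $\kappa>0$ and $\xi,\phi\in(0,1)$. All other quantities may vary with $n$, subject to the following conditions.

**(C1)** $p\le n^\kappa$, $\;1\le s\le n^\xi$, $\;2s\le K\le p$, and $K\log n=o(n)$.

**(C2)** $\phi\|b\|^2\le\|Xb\|^2\le\phi^{-1}\|b\|^2$ whenever $b$ has at most $K+100s/\phi^2$ nonzero entries.

**(C3)** $\min_{j\in S}|\beta_j|\ge C_*\sigma\sqrt{\log n}$ and $\|X\beta\|=o(n\sigma)$, where $C_*=C_*(\kappa,\xi,\phi)$ is a sufficiently large constant.

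Under the usual scaling $\|x_j\|^2=n$, the lower bound in (C3) is $C_*\sigma\sqrt{(\log n)/n}$. No incoherence or irrepresentable condition is imposed.

These conditions cover the setting of Lee and Goh (2023) for every $K$ allowed by (C1), including their choice $K\approx n^{2/3}$. Wang (2009) assumes bounded $\|\beta\|$ and signals of order at least $n^{-1/12}$ in the usual scaling, which gives (C3). He also assumes Gaussian rows whose covariance has eigenvalues bounded away from zero and infinity. The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). A union bound then gives (C2) with probability tending to one.

## 3 The CE-DVS approach

We first describe the model that has to be found.

**Theorem 1** *Assume (C1)–(C3) and fix $a>0$. With probability tending to one, the following statements hold.*

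*a. Every HPM contains $S$ and at most $sn^{-1/2+a}$ other predictors.*

*b. If $s\ge n^{1/2+2a}$, every HPM contains at least $sn^{-1/2-a}$ predictors outside $S$, and*
$$\max_{\gamma\in\mathcal G}p(\gamma\mid y)\le\exp(-sn^{-1/2-a}).$$

Appendix A contains the proof. In case b, recovering $S$ does not locate the HPM, and neither does sampling. Among $N$ independent posterior draws, or $N$ states of a stationary Markov chain, a given HPM appears with probability at most $N\exp(-n^a)$.

Part a suggests finding $S$ first and then optimizing over its supersets. Call two models *neighbors* if they differ by one addition, one deletion or one swap. Ties below are broken by a fixed ordering.

**Algorithm 1** Core-and-Exchange Deterministic Variable Selection (CE-DVS)

Input: $X$, $y$ and $K$.

For each $k\in\{1,\dots,\min(n,p)\}$ and each $\Lambda=2^{-i}\|y\|^2$ with integer $0\le i\le2\log_2n$, perform the following steps.

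1. **Core search:**
   (a) Start from the null model.
   (b) While some neighbor of size at most $k$ lowers $\|(I-P_\gamma)y\|^2+\Lambda|\gamma|$ by more than $\Lambda/2$, move to the best such neighbor.
   (c) Call the result the *core*. Discard the run if the core is not in $\mathcal G$.
2. **Exchange search:**
   (a) Start from the core.
   (b) Among the neighbors in $\mathcal G$ that contain the core, find the one with the smallest $D$.
   (c) If it lowers $D$ by more than $1/n$, move to it and return to (b). Otherwise, record the current model.

Output: the recorded model $\hat\gamma$ with the smallest $D$.

The algorithm does not use $s$, $\sigma$, $\kappa$, $\xi$ or $\phi$. Although it stops at a tolerance, its output is exactly optimal.

**Theorem 2** *Assume (C1)–(C3). With probability tending to one, the HPM is unique and Algorithm 1 returns it. In particular,*
$$\Pr\Big\{D(\hat\gamma)=\min_{\gamma\in\mathcal G}D(\gamma)\Big\}\to1.$$

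Appendix B contains the proof. We show that both the HPM and the path of the exchange search lie in a class of models whose spurious predictors are nearly orthogonal. We then show that this class contains only one model at which the search can stop.

## 4 Implementation of CE-DVS

### 4.1 Computational cost

**Lemma 1** *For every input with $y\ne0$ and $K\le n$, Algorithm 1 uses a number of operations bounded by a fixed polynomial in $n$ and $p$.*

*Proof of Lemma 1* There are $O(n\log n)$ runs. A core search makes at most $2\|y\|^2/\Lambda\le2n^2$ moves. Since $\|y\|^2/n\le M_\gamma\le(1+1/n)\|y\|^2$, the range of $D$ on $\mathcal G$ has length $O(n\log(np))$. An exchange search therefore makes $O(n^2\log(np))$ moves. Each move needs $O(np)$ least squares fits. □

### 4.2 Recovery of the core

The next lemma uses a standard argument, which we include for completeness.

**Lemma 2** *Under (C1)–(C3), with probability tending to one, some run has core $S$.*

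*Proof of Lemma 2* Take $\sigma=1$ and put $\nu=2\sqrt{(\kappa+1)\log n}$. Let $\beta^\circ$ and $r^\circ$ be the least squares coefficients and residual for $S$. With probability tending to one,
$$\|X^{\mathrm T}r^\circ\|_\infty\le\nu,\qquad \min_{j\in S}|\beta_j^\circ|\ge\tfrac12C_*\sqrt{\log n},\qquad n/2\le\|y\|^2\le n^2. \tag{1}$$
Consider a run with $k=\min\{p,\lceil82s/\phi^2\rceil\}$ and $18\nu^2/\phi^2\le\Lambda\le36\nu^2/\phi^2$. Let its core $\gamma$ have coefficients $\hat\beta$ and residual $r$. Put $h=\hat\beta-\beta^\circ$, $T=\gamma\setminus S$ and $J=S\setminus\gamma$. The normal equations give
$$\phi\|h\|^2\le\|Xh\|^2=h^{\mathrm T}X^{\mathrm T}(r^\circ-r)\le\nu\|h_T\|_1+\sum_{j\in J}|h_j||x_j^{\mathrm T}r|. \tag{2}$$
No deletion is accepted, so $\hat\beta_i^2\ge\Lambda/2$ for every $i\in\gamma$. The first term on the right of (2) is therefore at most $\phi\|h\|^2/3$.

The second term has the same bound. If $|\gamma|<k$, no addition is accepted. Hence $|x_j^{\mathrm T}r|\le\sqrt{3\Lambda/2}\le\phi|h_j|/3$ for $j\in J$, provided that $C_*$ is large.

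If $|\gamma|=k$ and $J\ne\emptyset$, then $|T|\ge81s/\phi^2$. Some $i\in T$ thus has $|\hat\beta_i|\le\phi\|h\|/(9\sqrt s)$. Swapping $i$ for $j\in J$ is not accepted, so
$$(|x_j^{\mathrm T}r|-|\hat\beta_i|)_+^2\le\hat\beta_i^2+\Lambda/2\le2\hat\beta_i^2.$$
Hence $|x_j^{\mathrm T}r|\le3|\hat\beta_i|$, and the bound follows from $\|h_J\|_1\le\sqrt s\|h\|$.

Now (2) forces $h=0$. All fitted coefficients in both models are nonzero, so $\gamma=S$. □

## 5 Concluding remarks

Under the default prior, the HPM stops agreeing with the true model when $s$ passes $\sqrt n$. It nevertheless remains computable in polynomial time for every sparsity exponent below one. This range of exponents cannot be enlarged when $s\le K=o(n)$. The reason for tractability is that the choice $g=n$ admits about $s/\sqrt n$ spurious predictors. Condition (C2) makes their typical correlations $O(1/\sqrt s)$, so the total interaction felt by each is roughly $\sqrt{s/n}$.

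The result has several limitations. It concerns CE-DVS, and we do not claim it for HD-DVS itself. It keeps a minimum signal condition and polynomial growth of $p$, and it does not cover $s$ of order $n/\log n$. The guarantee is asymptotic, and we have not studied numerical performance.

## Appendix A: Proof of Theorem 1

Take $\sigma=1$, and write $\ell=\log n$, $\delta=1-\xi$ and $p_0=p-s\ge s$. The letter $C$ denotes constants depending only on $(\kappa,\xi,\phi)$, and never on $C_*$. Statements involving the noise hold on events of probability tending to one. All $o(1)$ terms are uniform over the sets considered.

### A.1 A first localization

For $j,k\notin S$, define
$$\bar x_j=\frac{x_j}{\|(I-P_S)x_j\|},\qquad \tilde x_j=(I-P_S)\bar x_j,\qquad z_j=\tilde x_j^{\mathrm T}\epsilon,\qquad \rho_{jk}=\tilde x_j^{\mathrm T}\tilde x_k.$$
For $j\in S$, let $\tilde x_j$ be the corresponding column of $X_S(X_S^{\mathrm T}X_S)^{-1}$. By (C2), for $T\subset S^c$ with $|T|\le s$,
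$$\phi I\preceq\tilde X_T^{\mathrm T}\tilde X_T\preceq\phi^{-2}I,\qquad \|\bar X_T\|\le\phi^{-1},\qquad\|\tilde X_S\|\le\phi^{-1}. \tag{A1}$$
For $T\subset S^c$, put $\tilde P_T=P_{S\cup T}-P_S$ and
$$\Gamma(T)=\|\tilde P_T\epsilon\|^2=M_S-M_{S\cup T}.$$

We have $E\exp\{(1-1/\ell)\chi_u^2/2\}=\ell^{u/2}$. Hence, for any $N$ fixed projections $P$ of rank at most $u$, with probability at least $1-\ell^{-u}$,
$$\max_P\|P\epsilon\|^2\le\frac{2\log N+3u\log\ell}{1-1/\ell}. \tag{A2}$$
We apply (A2) to $O(u)$ families for each $u\ge1$, so the total failure probability tends to zero. In particular, for $|T|=k\le K$,
$$\Gamma(T)\le2\log\binom{p_0}k+o(k\ell)\le Ck\ell,\qquad M_{S\cup T}=n(1+o(1)). \tag{A3}$$

**Lemma 3** *If $s<n^{1/4}$, then $S$ is the unique HPM. Otherwise, every HPM satisfies $|\gamma\triangle S|\le m:=\sqrt s/\ell$.*

*Proof of Lemma 3* Let $\gamma$ be an HPM, and put $U=\gamma\cup S$, $k=|\gamma\setminus S|$ and $d=|S\setminus\gamma|$. We define $D(U)$ by the same formula even if $|U|>K$. The identity $\binom p{s+k}\binom{s+k}k=\binom ps\binom{p_0}k$ and (A3) give
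$$D(U)-D(S)\ge k\ell-2\log\binom{s+k}k-o(k\ell).$$
Set $k_0=1$ if $s<n^{1/4}$, and $k_0=\sqrt s/\ell^2$ otherwise. Since $\binom{s+k}k\le\{e(1+s/k)\}^k$, the right side is at least $\delta k\ell/3$ when $k\ge k_0$. It is always at least $-Ck\ell$. Also,
$$D(S)\ge D(\gamma)\ge D(U)+n\log(M_\gamma/M_U)-Cd\ell.$$
It follows that either $k<k_0$ or $k\le Cd$, and that
$$\|(P_U-P_\gamma)y\|^2=M_\gamma-M_U\le C(k+d)\ell.$$

There are at most $p^u$ models with $k+d=u$, so (A2) gives the same bound for $\|(P_U-P_\gamma)\epsilon\|^2$. On the other hand, $\|(P_U-P_\gamma)X\beta\|^2\ge\phi dC_*^2\ell$. Thus $dC_*^2\le C(k+d)$.

If $d\ge k_0$, then $k\le Cd$, which is impossible for large $C_*$. Hence $d<k_0$, and both claims follow. □

Lemmas 2 and 3 prove both theorems when $s<n^{1/4}$. From now on, assume $s\ge n^{1/4}$. Define
$$\lambda=\ell+2\log(p_0/s),\qquad q=e^{-\lambda/2},\qquad\theta=\frac{\delta}{4\kappa+2},\qquad\eta=\frac{\delta}{24(\kappa+1)}.$$
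Then $\ell\le\lambda\le(2\kappa+1)\ell$ and $p_0q=s/\sqrt n$. Since $\lambda-\log p_0\ge\log(n/s)\ge\delta\ell$, we also have
$$\log p_0\le(1-2\theta)\lambda. \tag{A4}$$
At model sizes $s+O(m)$, each additional predictor raises the penalty by $\lambda+o(1)$. For $U\subset T\subset S^c$ with $|T|\le m$, it follows that
$$D(S\cup(T\setminus U))-D(S\cup T)=(1+o(1))\{\Gamma(T)-\Gamma(T\setminus U)\}-(\lambda+o(1))|U|. \tag{A5}$$

### A.2 Decoupled sets

Fix a sufficiently small constant $c=c(\kappa,\xi,\phi)>0$. Let $b$ be a vector indexed by a set $Z$ of predictors. For $Z\cap S\subset U\subset Z$, define
$$F(U)=\tilde X_U^{\mathrm T}\bar X_{Z\setminus U}b_{Z\setminus U}.$$
Call $U$ *decoupled* if $\|F(U)\|\le c\|b_U\|$. The set $Z$ is always decoupled. The following deterministic lemma finds a decoupled set in a small family that does not depend on $b$ or $Z$.

**Lemma 4** *Fix $c_0,C_1>0$ and let $n$ be large. For each nonempty set $U_0$, there is a nonrandom family $\mathcal U(U_0)$, with at most $(u\ell^5)^u$ members of each size $u$, that has the following property. Suppose that $Z\cap S\subset U_0\subset Z$ and $|Z|\le m$. Suppose also that, whenever $U_0\subset U\subset Z$,*

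*(i) $\|b_U\|^2\ge c_0\lambda|U|$, and*

*(ii) $\|b_U\|^2\le C_1\lambda|U|$ if $U$ is decoupled.*

*Then some $U\in\mathcal U(U_0)$ with $U_0\subset U\subset Z$ is decoupled.*

*Proof of Lemma 4* Constants in this proof may depend on $c,c_0,C_1$. Start from $U=U_0$, and enlarge $U$ as follows until it is decoupled.

Take a fixed $1/2$-net of the unit sphere of $\mathbb R^U$ with at most $5^{|U|}$ points. It contains a vector $v$ with $v^{\mathrm T}F(U)\ge c\|b_U\|/2$. For $k\notin S\cup U$, put $a_k=v^{\mathrm T}\tilde X_U^{\mathrm T}\bar x_k$, so that
$$\sum_{k\in Z\setminus U}a_kb_k\ge c\|b_U\|/2. \tag{A6}$$
Rank these indices by decreasing $|a_k|$. By (A1), the sum of any $s$ of the $a_k^2$ is at most $C$. The entry of rank $i$ therefore has magnitude at most $C/\sqrt{\min(i,s)}$. Let $V_i$ consist of the members of $Z$ with ranks in $[2^i,2^{i+1})$.

By (ii) applied to $Z$, the sets $V_i$ with $2^i>s$ together contribute at most
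$$C\sqrt{m/s}\,\|b\|\le Cm\sqrt{\lambda/s}=o(\|b_U\|)$$
to (A6). Any other $V_i$ contributes at most $C(|V_i|/2^i)^{1/2}\|b_{V_i}\|$. Call such a set heavy if
$$(|V_i|/2^i)^{1/2}\|b_{V_i}\|\ge\|b_U\|/\ell^2.$$
The $O(\ell)$ sets that are not heavy contribute $o(\|b_U\|)$. The union $V$ of the heavy sets thus contributes at least $c\|b_U\|/4$. By Cauchy–Schwarz, $\|b_V\|\ge\|b_U\|/C$. Replace $U$ by $U\cup V$.

Let $\mathcal U(U_0)$ be the family of all outcomes over all $(Z,b)$ satisfying the hypotheses. We count the outcomes of size $u$.

The quantity $\|b_U\|^2$ grows geometrically and ends at most at $C_1\lambda u$. By (i), the sizes of the successive sets $U$ sum to at most $Cu$. Given these sizes, the net vectors have at most $5^{Cu}$ possible values in total. There are at most $2^u$ sequences of sizes.

Every heavy set satisfies $2^i/|V_i|\le\ell^4\|b_{V_i}\|^2/\|b_U\|^2\le C\ell^4u$. So $V$ lies among the first $C\ell^4u|V|$ ranks. Given $U$, $v$ and $|V|$, it has at most $(eC\ell^4u)^{|V|}$ possible values. Multiplying gives at most $(C\ell^4u)^u\le(u\ell^5)^u$ outcomes. □

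**Lemma 5** *Every HPM contains $S$.*

*Proof of Lemma 5* Suppose that an HPM $\gamma$ omits $J=S\setminus\gamma$, with $d=|J|\ge1$. Put $T=\gamma\setminus S$, $Z=J\cup T$ and $U_0=J$. For $k\in T$, let $b_k$ be the coefficient of $\bar x_k$ in the least squares fit on $\gamma$, and let $r$ be the residual of that fit. For $j\in J$, let $b_j=\tilde x_j^{\mathrm T}y=\beta_j^\circ$.

We have $M_{S\cup T}\le M_\gamma\le M_Se^{Cm\ell/n}$, so $M_\gamma=n(1+o(1))$. For any $\gamma'\in\mathcal G$ of size $s+O(m)$, optimality and the inequality $\log x\le x-1$ give
$$M_{\gamma'}-M_\gamma\ge(1+o(1))\lambda(|\gamma|-|\gamma'|). \tag{A7}$$
Deleting $k\in T$ raises $M$ by at most $b_k^2/\phi$. Together with (1), this proves (i) with $c_0=\phi^2/2$.

Let $U=J\cup V$ be decoupled, where $V\subset T$. Put $Q=\|\tilde X_Vb_V\|$ and $R=\|P_Sr\|$. The identity $\tilde X_J^{\mathrm T}r=b_J-\tilde X_J^{\mathrm T}\bar X_Tb_T$ and (A1) yield
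$$\|b_U\|\le C(Q+R)+c\|b_U\|. \tag{A8}$$
Next, $\|r\|^2=R^2+\|(I-P_S)\epsilon-\tilde X_Tb_T\|^2$. Take $\gamma'=S\cup(T\setminus V)$, keep the coefficients $b_{T\setminus V}$, and refit those in $S$. This shows that
$$M_{\gamma'}-M_\gamma\le2Q\sqrt{\Gamma(V)}-Q^2-R^2+2c\|b_U\|^2.$$
Combining this with (A7), we obtain
$$(1-o(1))\lambda|V|+R^2+\{Q-\sqrt{\Gamma(V)}\}^2\le\Gamma(V)+2\lambda d+2c\|b_U\|^2. \tag{A9}$$
For small $c$, (A8), (A9) and (A3) imply $\|b_U\|^2\le C\{\Gamma(V)+\lambda d\}\le C_1\lambda|U|$, with $C_1$ independent of $c$. This is (ii).

By Lemma 4, we may take $U\in\mathcal U(J)$. Over all $J\subset S$ of size $d$, there are at most $s^d(u\ell^5)^u$ such sets of size $u$. Since $u\le m\le\sqrt{p_0}$, (A2) and (A4) give
$$\Gamma(V)\le(1-\theta)\lambda|V|+3\lambda d.$$
If $2cC_1\le\theta/2$, then (A9) implies $|V|\le Cd$. Consequently $\|b_U\|^2\le Cd\ell$. But $\|b_J\|^2\ge dC_*^2\ell/4$ by (1), a contradiction for large $C_*$. □

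Call distinct $j,k\notin S$ *linked* if $|\rho_{jk}|>\ell^{-2}$. By (A1), the sum of any $s$ of the $\rho_{jk}^2$ in a row is at most $C$. Since $s\ge n^{1/4}$, each index has at most $C\ell^4$ links. Hence $S^c$ can be partitioned into $C\ell^4$ classes, none containing a link.

**Lemma 6** *Let $j\in T\subset S^c$ and $|T|\le m$. Suppose that*
$$\Gamma(T)-\Gamma(T\setminus U)\ge(1-\theta/2)\lambda|U|\qquad\text{whenever }j\in U\subset T.$$
*Then $j$ has no link in $T$, and $|z_j|\ge(1-\eta/2)\{\Gamma(T)-\Gamma(T\setminus\{j\})\}^{1/2}$.*

*Proof of Lemma 6* Take $Z=T$, and let $b$ be the least squares coefficient vector of $\epsilon$ on $\tilde X_T$. Put $Q_U=\|\tilde X_Ub_U\|$. Deleting $U$ without refitting shows that $Q_U^2\ge\Gamma(T)-\Gamma(T\setminus U)$. This gives (i) with $c_0=\phi^2/2$ for any $U_0\ni j$. If $U$ is decoupled, the normal equations give
$$Q_U\sqrt{\Gamma(U)}\ge b_U^{\mathrm T}z_U=Q_U^2+b_U^{\mathrm T}F(U)\ge(1-c/\phi)Q_U^2. \tag{A10}$$
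Together with (A3), this gives (ii).

Consider the families $\mathcal U(U_0)$ over all singletons and linked pairs $U_0$. For $2\le u\le m$, the logarithm of their total number of members of size $u$ is at most
$$\log p_0+u\log u+O(u\log\ell)\le\tfrac u2\log p_0+O(u\log\ell).$$
For $u\le\ell$, this inequality uses $u\ge2$. For $u>\ell$, it uses $\log p_0\le\kappa u$ and $u\le\sqrt{p_0}$. By (A2) and (A4), every such member has $\Gamma(U)\le(1-\theta)\lambda u$.

For small $c$, (A10) shows that every decoupled set containing $j$ violates this bound. Lemma 4 must therefore produce a singleton. This is impossible if $U_0$ is a linked pair in $T$ containing $j$, so no such pair exists. Taking $U_0=\{j\}$ shows that $\{j\}$ is decoupled, and (A10) gives the second claim. □

### A.3 The candidate predictors

For a symmetric nonnegative matrix $W$, let $\|W\|_\diamond$ be the larger of its Frobenius norm and its maximum row sum.

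**Lemma 7** *Let $W$ be such a matrix, indexed by a subset of $S^c$, that vanishes on the diagonal and on linked pairs. Put $r=\lceil4(\kappa+1)/\eta\rceil$. Suppose that a random set $A$ of indices satisfies $\Pr(V\subset A)\le\pi^{|V|}$ for all sets $V$ without links and with $|V|\le r$. Then $\|W_{AA}\|_\diamond\le n^\eta\pi\|W\|_\diamond$ with probability $1-o(1)$.*

*Proof of Lemma 7* Put $t=n^{\eta/2}\pi\|W\|_\diamond$. Since $E\|W_{AA}\|_F^2\le\pi^2\|W\|_F^2$, we have $\|W_{AA}\|_F\le t$ with probability at least $1-n^{-\eta}$. All entries of $W_{AA}$ are then at most $t$.

Fix a row $j$ and one of the $C\ell^4$ classes without links. Let $Y$ be the sum of $\min(W_{jk},t)$ over the members $k$ of $A$ in that class. Expand $Y^r$ according to the pattern of repeated indices. Each of the at most $r^r$ patterns has expectation at most $t^r$. Hence $\Pr(Y>n^{\eta/4}t)\le r^rn^{-\kappa-1}$. A union bound over rows and classes finishes the proof. □

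For the analysis only, put $L=\lceil1/(2\eta)\rceil$ and $\tau_l=n^{-l\eta}$, and write
$$\epsilon=\epsilon^0+\epsilon^1+\dots+\epsilon^L.$$
The summands are independent centered isotropic Gaussian vectors. Their variances are $\tau_l^2$ for $l\ge1$ and $1-\sum_{l=1}^L\tau_l^2$ for $l=0$. Uniformly in $j\notin S$, we have $z_j=O(\sqrt\ell)$ and $z_j-\tilde x_j^{\mathrm T}\epsilon^0=o(1)$. Define
$$\mathcal C=\{j\notin S:|\tilde x_j^{\mathrm T}\epsilon^0|\ge(1-\eta)\sqrt\lambda\}.$$

Suppose that $V$ has $v\le r$ members and no links. Every signed sum of the $\tilde x_j^{\mathrm T}\epsilon^0$ over $V$ has variance at most $v(1+r\ell^{-2})$. For large $n$, therefore,
$$\Pr(V\subset\mathcal C)\le2^v\exp\Big\{-\frac{v(1-\eta)^2\lambda}{2(1+r\ell^{-2})}\Big\}\le\pi_0^v,\qquad\pi_0=q^{1-2\eta}.$$
Our choice of $\eta$ gives $n^\eta\pi_0p_0\le\sqrt s\,n^{-5\delta/12}$.

Let $\Omega_{jk}=|\rho_{jk}|$ for distinct unlinked $j,k$, and let $\Omega_{jk}=0$ otherwise. Each row has sum of squares at most $Cp_0/s$, so $\|\Omega\|_\diamond\le Cp_0/\sqrt s$. Markov's inequality and Lemma 7 yield
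$$|\mathcal C|\le\sqrt s\,n^{-\delta/3}\le m-1,\qquad\|\Omega_{\mathcal{CC}}\|_\diamond\le n^{-\delta/3}. \tag{A11}$$

At most $Cp_0\ell^8$ unlinked pairs are linked to a common index. Since $p_0\ell^8\pi_0^2\to0$, none of these pairs lies in $\mathcal C$. The links therefore partition $\mathcal C$ into disjoint cliques. This property and (A11) depend only on $\epsilon^0$.

Call $T\subset\mathcal C$ *admissible* if it has at most one member in each clique. For such $T$, the absolute row sums of $\tilde X_T^{\mathrm T}\tilde X_T-I$ are at most $n^{-\delta/3}$. Its least squares coefficients are thus $b_j=z_j+o(1)$. The quantity $\Gamma(T)-\Gamma(T\setminus U)$ is a quadratic form in $b_U$ whose matrix is a Schur complement of $\tilde X_T^{\mathrm T}\tilde X_T$. Hence
$$\Gamma(T)-\Gamma(T\setminus U)=(1+o(1))\|z_U\|^2\ge(1-3\eta)\lambda|U|,\qquad U\subset T. \tag{A12}$$

### A.4 Completion of the proof

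By Lemmas 3 and 5, any HPM has the form $S\cup T^*$ with $|T^*|\le m$. By (A5),
$$\Gamma(T^*)-\Gamma(T^*\setminus U)\ge(1-o(1))\lambda|U|\qquad\text{for all }U\subset T^*.$$
Applying Lemma 6 to each member shows that $T^*$ is admissible. Then (A12) gives $z_j^2\ge(1-o(1))\lambda$ on $T^*$. The expected number of indices satisfying this inequality is at most $sn^{-1/2+o(1)}$. Markov's inequality proves part a.

For part b, fix a small $\zeta\in(0,1/5)$. Choose a set of at least $p_0/(C\ell^4)$ indices without links, and count its members with
$$(1+\zeta)\sqrt\lambda\le|z_j|\le(1+\zeta)\sqrt\lambda+1.$$
The expected count is $N=p_0q^{(1+\zeta)^2}n^{o(1)}=sn^{-1/2-O(\zeta)}$, which diverges for small $\zeta$. On this range, the joint density of two of the scores is $1+o(1)$ times the product density, because $|\rho_{jk}|\le\ell^{-2}$. By Chebyshev's inequality, the count is at least $N/2$.

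The counted indices lie in distinct cliques of $\mathcal C$. Each of these cliques meets $T^*$. Otherwise, adding the counted index would lower $D$, by (A5) and (A12). So $|T^*|\ge N/2$.

By Markov's inequality, only $o(N)$ indices have $|z_j|>(1+2\zeta)\sqrt\lambda$. Removing them from $T^*$ leaves a set $T'$ of size at least $N/4$. By (A5) and (A12), deleting any $U\subset T'$ from the HPM raises $D$ by at most $5\zeta\lambda|U|$. Therefore,
$$\frac1{p(S\cup T^*\mid y)}\ge\sum_{U\subset T'}q^{5\zeta|U|}\ge(1+q^{5\zeta})^{N/4}=\exp\big(sn^{-1/2-O(\zeta)}\big).$$
Choosing $\zeta$ small in terms of $a$ proves part b. □

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A. By Lemma 2, some exchange search starts from $S$. Call $T\subset S^c$ *stable* if no neighbor of $S\cup T$ in $\mathcal G$ that contains $S$ lowers $D$ by more than $1/n$. Every HPM corresponds to a stable admissible set. It suffices to show that the search ends at such a set, and that there is only one. Since $K\ge2s$, the size constraint does not affect any move from an admissible set.

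### B.1 The search remains admissible

The empty set is admissible, and deletions preserve admissibility. An addition or a swap moves from an admissible set to $T_0\cup\{j\}$, where $T_0$ is either the current set or one of its deletion neighbors. Because the best move is chosen, $D(S\cup T_0\cup\{j\})\le D(S\cup T_0)$. By (A5),
$$\Gamma(T_0\cup\{j\})-\Gamma(T_0)\ge(1-o(1))\lambda.$$
Add this to (A12) for $T_0$. Since $3\eta\le\theta/2$, the hypothesis of Lemma 6 holds for $T_0\cup\{j\}$ and $j$. Thus $j\in\mathcal C$ and $j$ has no link in $T_0$. By induction, the search ends at a stable admissible set.

### B.2 Scores and their sensitivity

Suppose that $T\cup\{j\}$ is admissible and $j\notin T$. Define
$$t_j(T;e)=\frac{\tilde x_j^{\mathrm T}(I-\tilde P_T)e}{\|(I-\tilde P_T)\tilde x_j\|},\qquad\vartheta(T)^2=M_{S\cup T}\big(1-e^{-\lambda_{|T|}/n}\big),$$
where $\vartheta(T)\ge0$ and $\lambda_k=\log(n+1)+2\log\{(p_0-k)/(s+k+1)\}$. Write $t_j(T)=t_j(T;\epsilon)$. Then
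$$D(S\cup T\cup\{j\})-D(S\cup T)=n\log\frac{M_{S\cup T}-t_j(T)^2}{M_{S\cup T}-\vartheta(T)^2}. \tag{B1}$$

For a clique $H$ and an admissible set $T$, put $T_0=T\setminus H$. Give the option of selecting $j\in H$ the score $|t_j(T_0)|$. Give the option of selecting nothing from $H$ the score $\vartheta(T_0)$. The corresponding models are mutual neighbors, and all scores have order $\sqrt\lambda$. By (B1), if $T$ is stable, the option it selects has score within $1/n$ of the largest.

Form the matrix $\sum_{i\ge1}(\Omega_{\mathcal{CC}})^i$, and obtain $W$ by setting its diagonal and linked entries to zero. The matrix $W$ depends only on $\epsilon^0$, and $\|W\|_\diamond\le2n^{-\delta/3}$ by (A11). We claim that if $B\subset T$, $j\notin T$ and $T\cup\{j\}$ is admissible, then
$$|t_j(T)-t_j(B)|\le C\sqrt\ell\sum_{k\in T\setminus B}W_{jk},\qquad|\vartheta(T)-\vartheta(B)|\le\frac{C\ell^2|T\setminus B|}{s}. \tag{B2}$$

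For the first bound, put $c_{jk}=\tilde x_j^{\mathrm T}(I-\tilde P_B)\tilde x_k$ for $k\in T\setminus B$. Expanding $(\tilde X_B^{\mathrm T}\tilde X_B)^{-1}$ in a Neumann series gives $|c_{jk}|\le W_{jk}$. Passing from $B$ to $T$ changes the numerator of $t_j$ by $-\sum_kc_{jk}b_k$, where $b_k=O(\sqrt\ell)$ are the least squares coefficients for $T$. It changes the squared denominator by at most $\phi^{-1}\sum_kc_{jk}^2$. The numerators are $O(\sqrt\ell)$ and the denominators are $1-o(1)$, so the bound follows.

The second bound follows from $M_{S\cup B}-M_{S\cup T}=O(\ell|T\setminus B|)$ and $\lambda_{|T|}-\lambda_{|B|}=O(|T\setminus B|/s)$.

### B.3 Uniqueness of the stable admissible set

Condition on $\epsilon^0$ satisfying (A11) and the clique property. We construct sets $B_l$ of included indices and $A_l$ of undecided indices, depending only on $\epsilon^0,\dots,\epsilon^l$. Start with $B_0=\emptyset$ and $A_0=\mathcal C$.

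At stage $l=1,\dots,L$, put $w_l=\ell\tau_{l+1}$, and define the approximate scores
$$\hat t_j=t_j(B_{l-1};\epsilon^0+\dots+\epsilon^l),\qquad j\in A_{l-1}.$$
Let $\hat\vartheta$ be $\vartheta(B_{l-1})$ computed with $\epsilon^0+\dots+\epsilon^{l-1}$ in place of $\epsilon$. The *rivals* of $j$ are $\hat\vartheta$ and the numbers $|\hat t_k|$ for those $k\in A_{l-1}$ linked to $j$. Classify each $j\in A_{l-1}$ as follows.

- Include $j$ if $|\hat t_j|$ exceeds every rival by more than $w_l$.
- Exclude $j$ if some rival exceeds $|\hat t_j|$ by more than $w_l$.
- Otherwise, put $j$ in $A_l$.

Obtain $B_l$ by adding the included indices to $B_{l-1}$. When an index is included, the other undecided members of its clique are excluded. Hence $B_l\cup\{j\}$ is admissible for every $j\in A_l$, and the next stage is well defined.

**The undecided set shrinks.** Condition on the summands before stage $l$, and fix $V\subset A_{l-1}$ without links. If $V\subset A_l$, then for each $j\in V$ one of the quantities $\hat t_j\pm\hat\vartheta$ or $\hat t_j\pm\hat t_k$, with $k$ linked to $j$, lies in $[-w_l,w_l]$. There are at most $(C\ell^4)^{|V|}$ ways to choose these quantities.

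By (A1), the conditional covariance of $(\hat t_j)_{j\in A_{l-1}}$ is at least $\phi\tau_l^2I$. No chosen partner $k$ belongs to $V$, so the coefficient matrix of the chosen quantities contains an identity block. Their covariance is therefore also at least $\phi\tau_l^2I$. Bounding their Gaussian density gives
$$\Pr(V\subset A_l\mid\epsilon^0,\dots,\epsilon^{l-1})\le(C\ell^4w_l/\tau_l)^{|V|}=(C\ell^5n^{-\eta})^{|V|}.$$
Iterating, we obtain
$$\Pr(V\subset A_l\mid\epsilon^0)\le(C\ell^5n^{-\eta})^{l|V|}. \tag{B3}$$

Since $L$ is constant and $L\eta\ge1/2$, (A11) and (B3) imply that $A_L=\emptyset$ with probability tending to one. Next apply Lemma 7 to $W$ and $A_{l-1}$, and Markov's inequality to $|A_{l-1}|$. For every $l\le L$, this gives
$$\ell^2\Big(\max_{j\in A_{l-1}}\sum_{k\in A_{l-1}}W_{jk}+\frac{|A_{l-1}|}s\Big)\le n^{2\eta-(l-1)\eta-\delta/3}=o(\tau_{l+1}), \tag{B4}$$
where the last step uses $4\eta<\delta/3$.

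**The approximate scores are accurate.** The set $B_{l-1}$ is independent of $\epsilon^l,\dots,\epsilon^L$. A Gaussian tail bound therefore gives
$$\max_{j\in A_{l-1}}|t_j(B_{l-1})-\hat t_j|\le C\sqrt\ell\,\tau_{l+1}=o(w_l). \tag{B5}$$
Put $e=\epsilon^0+\dots+\epsilon^{l-1}$ and $e'=\epsilon-e$. Replacing the noise $e$ by $\epsilon$ changes $M_{S\cup B_{l-1}}$ by
$$2e'^{\mathrm T}\big\{(I-P_{S\cup B_{l-1}})e+(X\beta+e)/n\big\}+O(\|e'\|^2).$$
The vector in braces is independent of $e'$ and has norm $O_p(\sqrt n)$. The change is thus $O_p(\tau_l\sqrt n+\tau_l^2n)$. Since $\tau_l^2\le\tau_{l+1}$ and $\eta<1/2$,
$$|\vartheta(B_{l-1})-\hat\vartheta|=O_p\big\{\sqrt\ell\,(\tau_l/\sqrt n+\tau_l^2)\big\}=o_p(w_l). \tag{B6}$$

**Every stable admissible set follows the decisions.** Work on an event where (B4)–(B6) hold at all stages and $A_L=\emptyset$. This event does not depend on a choice of stable set. We show by induction that every stable admissible $T$ satisfies
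$$B_l\subset T\subset B_l\cup A_l. \tag{B7}$$
This is clear for $l=0$. Suppose that it holds for $l-1$. Let $H$ be a clique meeting $A_{l-1}$, and put $T_0=T\setminus H$. Then $B_{l-1}\subset T_0\subset B_{l-1}\cup A_{l-1}$. From $H$, the set $T$ selects either nothing or one member of $A_{l-1}$.

By (B2) and (B4)–(B6), the scores of these options differ from their approximations by $o(w_l)$. Also $1/n=o(w_l)$, because $(L+1)\eta<1$. The selected option has score within $1/n$ of the largest. So $T$ cannot select an excluded index, and it must select an included one. This proves (B7).

Taking $l=L$ shows that every stable admissible set equals $B_L$. The HPM is therefore unique, and the exchange search from $S$ ends at it. All recorded models belong to $\mathcal G$, so the final comparison in Algorithm 1 returns the HPM. □
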